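\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\vs}[1]{\mathcal{#1}}
\newcommand{\logb}{\text{\textup{log-bound}}}
\newcommand{\ent}{\logb_{\Gamma^*_{\vs Y}}}
\newcommand{\pol}{\logb_{\Gamma_{\vs Y}}}
\newcommand{\datarule}{\mathrel{:\!\!-}}

\title{An Optimal Linear Gap Between Size Bounds\\ for CQs Under Acyclic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a constant factor, how far the exponent of the polymatroid bound can exceed that of the entropic bound for conjunctive queries (CQs) with projections, cardinality constraints and acyclic functional dependencies. Mengel and Romashchenko recently showed that the ratio of the two exponents can be at least $44/43$. We show that for queries with $p$ projected variables its worst-case value is $\Theta(p)$. For every fixed $\varepsilon>0$, we construct queries with at most $n$ variables and one output variable in which the unary relations have size at most $N$, the other relations are at most ternary and may be large, and the number of answers is at most $N^{1+\varepsilon}$, although the polymatroid bound is $N^{\Omega(n)}$. In the other direction, we prove that the ratio never exceeds $\max(1,p)$. In particular, the two bounds agree when one variable is projected. They can already differ when two are.
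\end{abstract}

\section{Introduction}

How many answers can a query have, given only some statistics on its input? Query optimizers need to answer this question to compare plans, and in database theory the answer is the yardstick for evaluation algorithms. For joins with known relation sizes it is given by the AGM bound~\cite{AGM}, which is efficiently computable and tight.

When the input also satisfies functional dependencies (FDs), there are two competing bounds~\cite{GLVV}. The \emph{entropic bound} maximizes the entropy of the output variables over all distributions that respect the statistics. It is asymptotically tight~\cite{GT,ANS}, but hard to work with. The \emph{polymatroid bound} keeps only the monotonicity and submodularity of entropy. It is the value of a linear program, and it governs the running time of the PANDA algorithm~\cite{ANS}; see~\cite{Suciu} for a survey. One would therefore like to know how much is lost in passing from the first bound to the second. Since both are usually written as powers of a size parameter $N$, we measure the loss by the ratio of their logarithms, which we call the \emph{gap}.

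Abo Khamis, Ngo and Suciu~\cite{ANS} used the inequality of Zhang and Yeung~\cite{ZY} to obtain a query with gap at least $44/43$. They also made the \emph{difference} of the two exponents arbitrarily large by taking disjoint copies of this query, which does not increase the ratio. Related separations are known for network coding~\cite{DFZ} and, more recently, for width measures~\cite{LMS}.

The FDs in~\cite{ANS} are cyclic. For \emph{acyclic} FDs and queries without projections, Ngo~\cite{Ngo} proved that the two bounds agree. Mengel and Romashchenko~\cite{MR} then showed that projections destroy this property. They transformed the query of~\cite{ANS} into one with acyclic FDs and four projected variables whose gap is still at least $44/43$. They also proved that the bounds agree if some topological order of the dependencies lists the output variables first. These results leave room for the polymatroid exponent to be always within a few percent of the truth under acyclic FDs. So we ask: how large can the gap be for acyclic FDs, and how many projected variables does it take to create one?

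We show that the gap can be linear in the size of the query (Theorem~\ref{thm:main}). For every fixed $\varepsilon>0$ there are queries with at most $n$ variables and $n$ atoms, one output variable and acyclic FDs, whose entropic bound is at most $N^{1+\varepsilon}$ and whose polymatroid bound is $N^{\Omega(n)}$. Here $N$ limits the size of the unary relations. The remaining relations have arity at most three and serve only to carry the FDs. A linear gap for queries with cyclic FDs and no projections follows as well (Corollary~\ref{cor:full}).

The usual way to enlarge a constant gap is to take products, as Blasiak, Kleinberg and Lubetzky~\cite{BKL} did for index coding and Dvir, Gopi, Gu and Wigderson~\cite{DGGW} did for spanoids. Every product step multiplies the size of the instance, and the resulting gap is a small power of that size. We proceed differently. We first turn the Zhang--Yeung query into an \emph{amplifier}: an acyclic system of FDs in which a polymatroid can give the output twice the value of each input, while the entropy of the output can hardly exceed that of the largest input. We then stack amplifiers in levels and let the amplifiers of one level share their inputs, so that the levels shrink geometrically. The sharing follows an expander, which allows us to glue the polymatroids of all amplifiers together. This last step draws on the matroids that Balcan and Harvey~\cite{BH} built from lossless expanders and on Hrushovski's predimension method~\cite{Hru}.

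We also prove a matching upper bound. For acyclic FDs the gap is at most $\max(1,p)$, where $p$ counts the projected variables from which an output variable can be reached along the dependencies (Theorem~\ref{thm:upper}). The case $p=0$ is the tightness theorem of~\cite{MR}, and the case $p=1$ extends it. No further extension in terms of $p$ is possible, since two projected variables can already separate the bounds (Proposition~\ref{prop:two}).

\section{Preliminaries}

\paragraph*{Conjunctive Queries}
We mostly use the notation of~\cite{MR}. A conjunctive query is an expression
\[
Q(\vs X)\datarule R_1(\vs X_1),\dots,R_m(\vs X_m)
\]
with variable set $\vs Y=\bigcup_i\vs X_i$ and \emph{output variables} $\vs X\subseteq\vs Y$. The variables in $\vs Y\setminus\vs X$ are \emph{projected}. An FD $\vs W\to\vs U$ has \emph{body} $\vs W$ and \emph{head} $\vs U$. In a query, some atom must contain both, and we say that this atom \emph{covers} the FD. For a set $\Sigma$ of FDs, the digraph $G_\Sigma$ has an edge from each body variable to each head variable of each FD. The set $\Sigma$ is \emph{acyclic} if $G_\Sigma$ has no directed cycle.

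\paragraph*{Polymatroids and Entropy}
We write unions by juxtaposition and identify a variable with its singleton. A \emph{polymatroid} on a finite set $\vs Y$ is a monotone function $h:2^{\vs Y}\to\mathbb R_{\ge0}$ with $h(\emptyset)=0$ that is \emph{submodular}, that is, $h(\vs U\cup\vs V)+h(\vs U\cap\vs V)\le h(\vs U)+h(\vs V)$. We put $h(\vs U\mid\vs W)=h(\vs U\vs W)-h(\vs W)$. This quantity does not increase when $\vs W$ grows, it is a polymatroid as a function of $\vs U$, and it obeys the chain rule $h(\vs U\vs V\mid\vs W)=h(\vs U\mid\vs W)+h(\vs V\mid\vs U\vs W)$.

A polymatroid \emph{satisfies} $\vs W\to\vs U$ if $h(\vs U\mid\vs W)=0$. Equivalently, it satisfies $\vs W\to V$ for all $V\in\vs U$. A \emph{weight function} assigns a number $w(V)\ge0$ to each variable and is extended to sets by summation. We use the following standard constructions.

\begin{observation}\label{obs:ops}
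Weight functions and non-negative linear combinations of polymatroids are polymatroids. If $h$ is a polymatroid on $\vs Y$, then so is $\min(t,h)$ for every $t\ge0$. If $\varphi$ maps the elements of a finite set to subsets of $\vs Y$, then $\vs U\mapsto h(\bigcup_{V\in\vs U}\varphi(V))$ is a polymatroid on that set.
\end{observation}

In the last construction we say that $V$ \emph{stands for} $\varphi(V)$.

A function $h$ is \emph{entropic} if there are jointly distributed random variables with finite ranges, indexed by $\vs Y$, such that $h(\vs U)$ is the Shannon entropy of those indexed by $\vs U$. Entropic functions are polymatroids. We write $\Gamma^*_{\vs Y}$ for the set of entropic functions and $\Gamma_{\vs Y}$ for the set of polymatroids. Every non-negative real number is the entropy of some random variable. The only deeper fact on entropy that we need is the Zhang--Yeung inequality.

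\begin{theorem}[\cite{ZY}]\label{thm:zy}
For every entropic $h$ and all sets of variables $A,B,C,D$,
\begin{multline*}
2h(C)+2h(D)+h(A)+h(AB)+4h(ACD)+h(BCD)\\
\le 3h(CD)+3h(AC)+3h(AD)+h(BC)+h(BD).
\end{multline*}
\end{theorem}

The inequality also holds for $h(\,\cdot\mid\vs W)$ in place of $h$: apply it to the distribution conditioned on each value of $\vs W$ and take the average.

\paragraph*{Size Bounds for Query Results}
A set $\Pi$ of \emph{cardinality constraints} gives a size limit $N_i\ge1$ for every relation $R_i$. A polymatroid $h$ is \emph{feasible} if it satisfies $\Sigma$ and $h(\vs X_i)\le\log N_i$ for all $i$. For $K\in\{\Gamma^*_{\vs Y},\Gamma_{\vs Y}\}$ let
\[
\logb_K(\vs X,\Pi,\Sigma)=\sup\{h(\vs X): h\in K\text{ is feasible}\}.
\]
These are the logarithms of the entropic bound and of the polymatroid bound. Every database $D$ that respects $\Pi$ and $\Sigma$ satisfies~\cite{GLVV}
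\[
\log|Q(D)|\le\ent(\vs X,\Pi,\Sigma)\le\pol(\vs X,\Pi,\Sigma).
\]
When the middle term is positive, the \emph{gap} is the right term divided by the middle term.

\section{A Linear Separation of the Two Bounds}\label{sec:main}

Our main result is the following.

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ there is $c>0$ such that for all sufficiently large $n$ there are
\begin{itemize}
\item a conjunctive query $Q(Z)$ with one output variable $Z$, a set $\vs Y$ of at most $n$ variables, and at most $n$ atoms, each of arity at most three, and
\item an acyclic set $\Sigma$ of FDs
\end{itemize}
with the following property. If $N\ge2$ and $\Pi$ limits the unary relations to size $N$ and the other relations to size $N^n$, then
\[
\ent(Z,\Pi,\Sigma)\le(1+\varepsilon)\log N
\qquad\text{and}\qquad
\pol(Z,\Pi,\Sigma)\ge cn\log N .
\]
Both inequalities remain true if the limits $N^n$ are dropped.
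\end{theorem}

The proof occupies this section. Section~\ref{sec:cell} describes a small acyclic system of FDs with a constant gap. Section~\ref{sec:build} assembles the query from copies of it and reduces the theorem to one statement on polymatroids and one on entropic functions. We prove these in Sections~\ref{sec:pol} and~\ref{sec:ent}.

\subsection{Introducing the basic cell}\label{sec:cell}

Given five sets of variables $A,B,C,D,E$, we call
\[
CD,\ AC,\ AD,\ BC,\ BD
\]
the \emph{flat sets} and
\[
AB,\ ACD,\ BCD,\ AE,\ CE,\ DE
\]
the \emph{spanning sets}. The next lemma is the computation behind the Zhang--Yeung query of~\cite{ANS}, written with a separate target $T$ and a conditioning set $\vs W$.

\begin{lemma}\label{lem:eleven}
Let $h$ be entropic, and let $T$ and $\vs W$ be sets of variables such that $h(T\mid S\vs W)=0$ for all six spanning sets $S$. Then $g=h(\,\cdot\mid\vs W)$ satisfies
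\[
11g(T)\le3g(CD)+3g(AC)+3g(AD)+g(BC)+g(BD)+5g(E).
\]
\end{lemma}
\begin{proof}
We have $g(S)\ge g(T)$ for each spanning set $S$. In particular, each of $g(A)$, $g(C)$, $g(D)$ is at least $g(T)-g(E)$. So the left side of Theorem~\ref{thm:zy} for $g$ is at least $11g(T)-5g(E)$.
\end{proof}

A \emph{cell} consists of a \emph{target} $T$ of four variables and ten further \emph{inner} variables, grouped into pairs $A=A_1A_2,\dots,E=E_1E_2$. Its FDs are $S\to T$ for the six spanning sets $S$, and one FD inside each flat set:
\[
CD_1\to D_2,\qquad CA_1\to A_2,\qquad DA_1\to A_2,\qquad CB_1\to B_2,\qquad DB_1\to B_2.
\]
They are acyclic, as the order $C_1,C_2,D_1,D_2,A_1,A_2,B_1,B_2,E_1,E_2,T$ shows.

For a subset $\vs U$ of the cell, let $r(\vs U)=3$ if $\vs U$ is one of the five flat sets, and $r(\vs U)=\min(4,|\vs U|)$ otherwise. This is the rank function of the V\'amos matroid with six additional points in general position.

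\begin{lemma}\label{lem:vamos}
The function $r$ is a polymatroid that satisfies the FDs of the cell.
\end{lemma}
\begin{proof}
Monotonicity and the FDs are immediate. For submodularity it suffices to consider incomparable sets $\vs U,\vs V$. If neither is flat, the inequality is inherited from $\min(4,|\cdot|)$. If $\vs U$ is flat, then $r(\vs U\cup\vs V)=4$ and $r(\vs U\cap\vs V)=|\vs U\cap\vs V|\le3$, so we need $r(\vs V)\ge|\vs U\cap\vs V|+1$. This is clear if $\vs V$ is not flat. It also holds if $\vs V$ is flat, because two flat sets share at most two variables.
\end{proof}

\subsection{Assembling the query}\label{sec:build}

\paragraph*{Amplifiers}
Let $k\ge2$ be an integer and $\ell=\lceil44\ln(3k)\rceil$. The \emph{$k$-amplifier} is built as follows.
\begin{enumerate}
\item Start with a layer $\vs L_0$ of $3k$ variables.
\item For $i=0,\dots,\ell-1$ and every four-element set $T\subseteq\vs L_i$, create a cell with target $T$ and fresh inner variables. The inner variables of these cells form the layer $\vs L_{i+1}$.
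\item For every set $S\subseteq\vs L_\ell$ of size $k-1$, create an \emph{input} variable $I_S$ and the FD $I_S\to S$.
\item Create an \emph{output} variable $O$ and the FD $\vs L_0\to O$.
\end{enumerate}
The FDs are acyclic: list the inputs, then $\vs L_\ell,\dots,\vs L_0$, then $O$, and order the inner variables of every cell as above.

The \emph{size} of a system of FDs is its number of variables plus the total length of its FDs. Since $|\vs L_{i+1}|=10\binom{|\vs L_i|}{4}$ lies between $|\vs L_i|$ and $|\vs L_i|^4$, every layer has between $3k$ and $(3k)^{4^\ell}$ variables. As $4^\ell=k^{O(1)}$, the $k$-amplifier has size $2^{k^{O(1)}}$.

\paragraph*{Sharing inputs}
Many amplifiers will draw their inputs from one pool of variables. We need that, on small subsets of the pool, their input sets overlap almost like the edges of a forest. This follows from the standard probabilistic construction of lossless expanders, see e.g.~\cite{Vadhan}. We include the proof because the dependence on the parameters matters. Write $x_+=\max(x,0)$.

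\begin{lemma}\label{lem:expander}
Let $a,u,m$ be positive integers and $0<\eta\le1/2$ with $m\ge3u(5a)^{4/\eta}$. Then there are sets $F_1,\dots,F_m\subseteq[m]$ of size $a$ such that every $U\subseteq[m]$ with $|U|\le u$ satisfies
\[
\sum_{i=1}^m(|F_i\cap U|-1)_+\le\frac{|U|}{1-\eta}.
\]
\end{lemma}
\begin{proof}
Choose the $F_i$ independently and uniformly at random. Fix a set $J$ of $g$ indices, $1\le g\le3u$, and reveal the $ag$ elements of the sets $F_i$, $i\in J$, one by one. Call a step a \emph{repeat} if its element has appeared before. Whatever happened earlier, a step is a repeat with probability at most $ag/m$. Our assumption gives $\mathrm ea^2g/m\le(5a)^{-2/\eta}<1$. With $t=\lceil(1+\eta)g\rceil$, the probability of at least $t$ repeats is thus at most
\[
\binom{ag}{t}\Big(\frac{ag}{m}\Big)^t
\le\Big(\frac{\mathrm ea^2g}{m}\Big)^{(1+\eta)g}
\le\Big(\frac{\mathrm ea^2g}{m}\cdot\frac1{25a^2}\Big)^{g}.
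\]
There are at most $(\mathrm em/g)^g$ sets $J$ of size $g$, and $\sum_{g\ge1}(\mathrm e^2/25)^g<1$. So we can fix the $F_i$ such that every $J$ with $|J|\le3u$ has at most $(1+\eta)|J|$ repeats.

Now let $|U|\le u$, and call $i$ \emph{active} if $|F_i\cap U|\ge2$. For a set $J$ of at most $3u$ active indices, put $x_J=\sum_{i\in J}(|F_i\cap U|-1)$, so that $x_J\ge|J|$. The sum $\sum_{i\in J}|F_i\cap U|$ is at most $|U|$ plus the number of repeats. Hence $x_J\le|U|+\eta|J|\le|U|+\eta x_J$, and
\[
|J|\le x_J\le|U|/(1-\eta)\le2u.
\]
In particular, there is no set of $3u$ active indices. We may therefore take $J$ to be the set of all active indices, which gives the claim.
\end{proof}

\paragraph*{The network}
Fix $\varepsilon$, without loss of generality at most $1$. For $j\ge0$ let
\[
k_j=1+\big\lceil173\ln\big(4(j+1)^2/\varepsilon\big)\big\rceil ,
\]
let $s_j$ be the size of the $k_j$-amplifier, and let $a_j\le s_j$ be its number of inputs. Both $k_j$ and $\log s_j$ are bounded by polynomials in $\log(j+2)$. So there is a constant $\kappa\ge1$, depending only on $\varepsilon$, such that
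\begin{equation}\label{eq:kappa}
\max\big(k_j,\ s_j,\ (5a_j)^{8k_j}\big)\le\kappa\,2^{j/4}\qquad\text{for all }j\ge0 .
\end{equation}
Given an integer $L\ge1$, define for $0\le j\le L$
\[
n_j=\big\lceil6\kappa\,2^{3L/4-j/2}\big\rceil,\qquad
u_j=\big\lfloor2\cdot2^{3(L-j)/4}\big\rfloor,\qquad
\rho=\frac{2^{3L/4}}{2\kappa}.
\]

The \emph{network} has disjoint \emph{levels} $\vs V_0,\dots,\vs V_L$, where $\vs V_j$ consists of $n_j$ variables. For each $j<L$ and each $V\in\vs V_{j+1}$, it contains one copy of the $k_j$-amplifier. The output of this copy is $V$, its inputs are identified with the members of a set $\vs F_V\subseteq\vs V_j$ of size $a_j$, and its other variables are fresh.

It remains to choose the sets $\vs F_V$. By~\eqref{eq:kappa} we have $n_j\ge3u_j(5a_j)^{8k_j}$, and clearly $n_{j+1}\le n_j$. So Lemma~\ref{lem:expander} with $\eta=1/(2k_j)$ provides sets such that
\begin{equation}\label{eq:sparse}
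\sum_{V\in\vs V_{j+1}}(|\vs F_V\cap\vs U|-1)_+\le\frac{2k_j}{2k_j-1}\,|\vs U|
\qquad\text{for all }\vs U\subseteq\vs V_j\text{ with }|\vs U|\le u_j .
\end{equation}

Let $\Sigma_L$ consist of the FDs of all these amplifiers. It is acyclic, since we can place the fresh variables of each amplifier between the level of its inputs and that of its output. The size of the network is at most
\begin{equation}\label{eq:size}
n_0+\sum_{j<L}n_{j+1}s_j\le7\kappa\,2^{3L/4}\Big(1+\kappa\sum_{j\ge0}2^{-j/4}\Big)=O(\kappa^3\rho).
\end{equation}
Finally, let $Z$ be any variable of $\vs V_L$. Theorem~\ref{thm:main} rests on the following two properties of the network.

\begin{proposition}\label{prop:network}
\leavevmode
\begin{enumerate}
\item[(a)] There is a polymatroid $h\le\rho$ that satisfies $\Sigma_L$, has $h(V)\le1$ for all $V\in\vs V_0$, and has $h(Z)=\rho$.
\item[(b)] Every entropic $h$ that satisfies $\Sigma_L$ has $h(Z)\le(1+\varepsilon)\max_{V\in\vs V_0}h(V)$.
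\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Proposition~\ref{prop:network}]
We first shorten the FDs. Replace every FD $V_1\cdots V_t\to\vs U$ with $t\ge3$ by
\[
V_1V_2\to J_2,\quad J_2V_3\to J_3,\quad\dots,\quad J_{t-1}V_t\to J_t,\quad J_t\to\vs U
\]
with fresh variables $J_i$, and then split all heads into single variables. The resulting set $\Sigma$ is acyclic, because the $J_i$ can be inserted into a topological order directly after the last of $V_1,\dots,V_t$. Every polymatroid that satisfies $\Sigma$ also satisfies $\Sigma_L$, so (b) holds for $\Sigma$. So does (a), if we let $J_i$ stand for $V_1\cdots V_i$.

The query $Q(Z)$ has a unary atom for each variable of $\vs V_0$ and a covering atom of arity two or three for each FD of $\Sigma$, all with distinct relation symbols. By~\eqref{eq:size}, it has at most $c_0\rho$ variables and at most $c_0\rho$ atoms, for some $c_0\ge1$ that depends only on $\varepsilon$. Given a large $n$, choose $L$ maximal with $c_0\rho\le n$. Then $n/(2c_0)\le\rho\le n$.

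The first inequality of the theorem follows from (b), using only the limits on the unary relations. For the second, multiply the polymatroid from (a) by $\log N$. The result is feasible and has the value $\rho\log N$ on $Z$. So we can take $c=1/(2c_0)$.
\end{proof}

One can trade the projections for cycles.

\begin{corollary}\label{cor:full}
For every fixed $\varepsilon>0$ and all large $n$, there is a query without projections, with at most $n$ variables, cyclic FDs and size limits as in Theorem~\ref{thm:main}, whose entropic bound is at most $N^{1+\varepsilon}$ and whose polymatroid bound is $N^{\Omega(n)}$.
\end{corollary}
\begin{proof}
Make all variables output variables, and add the FD $Z\to V$ with a covering atom for each $V\ne Z$. Every feasible $h$ now has $h(\vs Y)=h(Z)$. The polymatroid used above remains feasible because it attains its maximum on $Z$.
\end{proof}

\subsection{The Polymatroid Bound}\label{sec:pol}

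We now prove Proposition~\ref{prop:network}(a). We have to combine polymatroids on overlapping sets twice: first those of the cells in an amplifier, then those of the amplifiers in the network. One lemma handles both tasks. Its function $\delta$ charges each variable its weight and subtracts what each local polymatroid saves. This is a predimension in the sense of~\cite{Hru}. It may be negative on large sets, and as in~\cite{BH} we truncate so that only small sets matter.

\begin{lemma}\label{lem:glue}
Let $w$ and $\mu$ be weight functions on a finite set $\vs V$, and let $\rho>0$ be such that $\mu(V)\le\rho$ for all $V\in\vs V$. Let $f_1,\dots,f_m$ be polymatroids on subsets $\vs G_1,\dots,\vs G_m$ of $\vs V$, with $f_i(V)\le w(V)$ for all $V\in\vs G_i$. Define
\[
\delta(\vs U)=w(\vs U)-\sum_{i=1}^m\big(w(\vs U\cap\vs G_i)-f_i(\vs U\cap\vs G_i)\big),
\]
and assume that $\delta(\vs U)\ge\mu(\vs U)$ whenever $\mu(\vs U)\le2\rho$. Then there is a polymatroid $h$ on $\vs V$ with $\min(\rho,\mu)\le h\le\min(\rho,w)$ that satisfies every FD satisfied by one of the $f_i$.
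\end{lemma}
\begin{proof}
Call $\vs U$ \emph{small} if $\mu(\vs U)\le2\rho$, and put
\[
h(\vs S)=\min\big(\{\rho\}\cup\{\delta(\vs U):\vs U\supseteq\vs S\text{ is small}\}\big).
\]
Then $h$ is monotone, $\min(\rho,\mu)\le h\le\rho$, and $h(\emptyset)=0$. If $h(\vs S)<\rho$, we call a small set $\vs U\supseteq\vs S$ with $\delta(\vs U)=h(\vs S)$ a \emph{witness} for $\vs S$. Every witness has $\mu(\vs U)\le\delta(\vs U)<\rho$.

To prove submodularity, consider two sets $\vs S,\vs S'$. If one of them has the value $\rho$, then so does their union, and the inequality follows from monotonicity. Otherwise they have witnesses $\vs U,\vs U'$, whose union and intersection are small. The function $\delta$ is submodular, since it is a sum of submodular and modular functions. Therefore
\[
h(\vs S\cup\vs S')+h(\vs S\cap\vs S')\le\delta(\vs U\cup\vs U')+\delta(\vs U\cap\vs U')\le\delta(\vs U)+\delta(\vs U')=h(\vs S)+h(\vs S').
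\]
So $h$ is a polymatroid. Singletons are small, so $h(V)\le\delta(V)\le w(V)$, and hence $h\le w$.

Finally, suppose that $f_t$ satisfies $\vs S\to V$. We must show that $h(\vs SV)\le h(\vs S)$. This is clear if $h(\vs S)=\rho$ or if a witness for $\vs S$ contains $V$. Otherwise let $\vs U$ be a witness for $\vs S$. The set $\vs UV$ is small, and
\[
\delta(\vs UV)-\delta(\vs U)=w(V)-\sum_{i:\,V\in\vs G_i}\big(w(V)-f_i(V\mid\vs U\cap\vs G_i)\big).
\]
All terms of the sum are non-negative, and the term for $i=t$ equals $w(V)$. Thus $h(\vs SV)\le\delta(\vs UV)\le\delta(\vs U)=h(\vs S)$.
\end{proof}

The first application gives a polymatroid on the amplifier in which the output is worth twice as much as an input. For the second application we need two more properties: a single input says nothing about the output, and every input has a part that it shares with no other variable. Inequality~\eqref{eq:amp} records what we use of them. Here $[O\in\vs U]$ is $1$ if $O\in\vs U$ and $0$ otherwise.

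\begin{lemma}\label{lem:amppol}
There is a polymatroid $f$ on the $k$-amplifier that satisfies its FDs, has $f(O)=2k$, and has $f(I_S)=k$ for every input. Moreover, every set $\vs U$ that contains exactly $t\ge1$ inputs satisfies
\begin{equation}\label{eq:amp}
f(\vs U)\ge2k\,[O\in\vs U]+k+(t-1).
\end{equation}
\end{lemma}
\begin{proof}
Let $\vs L=\vs L_0\cup\dots\cup\vs L_\ell$. We apply Lemma~\ref{lem:glue} on $\vs L$, with one copy of $r$ for each cell, $w(\vs U)=|\vs U|$, $\mu(\vs U)=|\vs U\cap\vs L_0|$, and $3k$ in the role of $\rho$. For a cell $\vs G$ with target $T$ we have $r(\vs U\cap\vs G)\ge r(\vs U\cap T)=|\vs U\cap T|$. So the term of $\vs G$ in the sum defining $\delta(\vs U)$ is at most the number of inner variables of $\vs G$ in $\vs U$. The sets of inner variables partition $\vs L\setminus\vs L_0$, so $\delta\ge\mu$ on all sets. We obtain a polymatroid $f_0$ on $\vs L$ that satisfies the FDs of all cells, with $f_0(\vs L_0)=3k$ and $f_0(\vs U)\le|\vs U|$.

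For a set $\vs U$ of variables of the amplifier, let $\vs U^*=(\vs U\cap\vs L)\cup\bigcup_{I_S\in\vs U}S$ and
\[
f(\vs U)=\min\big(3k,\ f_0(\vs U^*)+2k\,[O\in\vs U]\big)+\sum_{I_S\in\vs U}\big(k-f_0(S)\big).
\]
Since $f_0(S)\le k-1$, each term of the last sum is at least $1$. By Observation~\ref{obs:ops}, $f$ is a polymatroid. It agrees with $f_0$ on subsets of $\vs L$ and so satisfies the FDs of the cells. It satisfies $I_S\to S$ by the definition of $\vs U^*$, and $\vs L_0\to O$ because $f_0(\vs L_0)=3k$. The values $f(O)=2k$ and $f(I_S)=k$ can be read off.

For~\eqref{eq:amp}, pick an input $I_S\in\vs U$. The minimum is at least $f_0(S)+2k[O\in\vs U]$, because this number is less than $3k$. The sum is at least $k-f_0(S)+(t-1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:network}(a)]
We apply Lemma~\ref{lem:glue} to the network. Each amplifier with inputs in $\vs V_j$ gets the polymatroid of Lemma~\ref{lem:amppol} for $k=k_j$, multiplied by $2^j/k_j$. Its inputs then have the value $2^j$ and its output has the value $2^{j+1}$. For $V\in\vs V_j$ we set
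\[
w(V)=2^j,\qquad\mu(V)=\frac{2^{3j/4}}{2\kappa}\le\rho .
\]
Every variable $V$ outside the levels belongs to exactly one amplifier. We let $w(V)$ be its value there and put $\mu(V)=0$.

Let $\mu(\vs U)\le2\rho$ and $\vs U_j=\vs U\cap\vs V_j$. Then $|\vs U_j|\le u_j$ for all $j$. The weights of the variables outside the levels cancel in $\delta(\vs U)$. After this cancellation, consider the term subtracted for the amplifier with output $V\in\vs V_{j+1}$, and let $t=|\vs F_V\cap\vs U_j|$. If $t=0$, the term is at most $0$ by monotonicity. If $t\ge1$, then by~\eqref{eq:amp} it is at most
\[
2^jt+2^{j+1}[V\in\vs U]-\frac{2^j}{k_j}\big(2k_j[V\in\vs U]+k_j+t-1\big)=2^j\,\frac{k_j-1}{k_j}\,(t-1).
\]
Summing over all amplifiers and using~\eqref{eq:sparse} and then~\eqref{eq:kappa}, we get
\[
\delta(\vs U)\ge2^L|\vs U_L|+\sum_{j<L}2^j|\vs U_j|\Big(1-\frac{2k_j-2}{2k_j-1}\Big)
\ge\sum_{j\le L}\frac{2^j}{2k_j}\,|\vs U_j|\ge\mu(\vs U).
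\]
So Lemma~\ref{lem:glue} yields a polymatroid $h$ that satisfies $\Sigma_L$ and $\min(\rho,\mu)\le h\le\min(\rho,w)$. As $\mu(Z)=\rho$ and $w(V)=1$ for $V\in\vs V_0$, it has all the required properties.
\end{proof}

\subsection{The Entropic Bound}\label{sec:ent}

We turn to Proposition~\ref{prop:network}(b). In the next two lemmas, $h$ is an entropic function that satisfies the FDs of a $k$-amplifier. For a set $\vs W$ of variables, let
\[
\lambda_i(\vs W)=\max_{V\in\vs L_i}h(V\mid\vs W).
\]
The first lemma says that all of $\vs L_0$ carries no more information than a constant multiple of the most informative variable in $\vs L_\ell$. The constant does not depend on $k$.

\begin{lemma}\label{lem:tower}
For every set $\vs W$ of variables, $h(\vs L_0\mid\vs W)\le173\,\lambda_\ell(\vs W)$.
\end{lemma}
\begin{proof}
Let $\theta=43/44$. Every four-element set $T\subseteq\vs L_i$ with $i<\ell$ is the target of a cell with inner variables in $\vs L_{i+1}$. Each flat set of this cell is determined by three of its variables, and $E$ has two variables. So for every set $\vs W'$, Lemma~\ref{lem:eleven} gives
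\begin{equation}\label{eq:cell}
h(T\mid\vs W')\le\frac{11\cdot3+5\cdot2}{11}\,\lambda_{i+1}(\vs W')=4\theta\,\lambda_{i+1}(\vs W').
\end{equation}

We define sets $\vs W=\vs W_\ell\subseteq\vs W_{\ell-1}\subseteq\dots\subseteq\vs W_0$. Given $\vs W_{i+1}$, choose distinct variables $V_1,\dots,V_4\in\vs L_i$ one after the other, such that $V_t$ maximizes $h(V_t\mid\vs W_{i+1}V_1\cdots V_{t-1})$ among the variables not yet chosen. Put $\vs W_i=\vs W_{i+1}V_1V_2V_3V_4$. Since further conditioning cannot increase entropy, each of the four maxima is at least $\lambda_i(\vs W_i)$. By the chain rule and~\eqref{eq:cell},
\[
4\lambda_i(\vs W_i)\le h(\vs W_i\mid\vs W_{i+1})\le4\theta\,\lambda_{i+1}(\vs W_{i+1}).
\]
Write $\lambda=\lambda_\ell(\vs W)$. By induction, $\lambda_i(\vs W_i)\le\theta^{\ell-i}\lambda$, and therefore
\[
h(\vs L_0\mid\vs W)\le\sum_{i<\ell}h(\vs W_i\mid\vs W_{i+1})+h(\vs L_0\mid\vs W_0)\le\frac{4\theta}{1-\theta}\,\lambda+3k\,\theta^\ell\lambda .
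\]
The first coefficient is $172$. The second is at most $3k\,\mathrm e^{-\ell/44}\le1$.
\end{proof}

Because Lemma~\ref{lem:tower} holds under arbitrary conditioning, the constant $173$ can be brought close to $1$. The argument is the classical analysis of the greedy algorithm for submodular maximization~\cite{NWF}.

\begin{lemma}\label{lem:ampent}
Some input $I_S$ satisfies $h(I_S)\ge\big(1-(172/173)^{k-1}\big)\,h(O)$.
\end{lemma}
\begin{proof}
Let $S_0=\emptyset$. For $t=0,\dots,k-2$, obtain $S_{t+1}$ from $S_t$ by adding a variable $V\in\vs L_\ell\setminus S_t$ that maximizes $h(V\mid S_t)$. Put $d_t=h(\vs L_0)-h(S_t)$. By Lemma~\ref{lem:tower},
\[
d_t\le h(\vs L_0\mid S_t)\le173\,\lambda_\ell(S_t)=173\,(d_t-d_{t+1}).
\]
So $d_{t+1}\le\frac{172}{173}d_t$, and the set $S=S_{k-1}$ has $h(S)\ge(1-(172/173)^{k-1})\,h(\vs L_0)$. The FDs $I_S\to S$ and $\vs L_0\to O$ give $h(I_S)\ge h(S)$ and $h(\vs L_0)\ge h(O)$.
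\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:network}(b)]
Let $H_j=\max_{V\in\vs V_j}h(V)$ and $\beta_j=(172/173)^{k_j-1}$. By the choice of $k_j$ we have $\beta_j\le\varepsilon/(4(j+1)^2)$, so $\sum_j\beta_j\le\varepsilon/2$. Lemma~\ref{lem:ampent} gives $H_j\ge(1-\beta_j)H_{j+1}$ for all $j<L$. Since $\varepsilon\le1$, we conclude that
\[
H_0\ge\Big(1-\sum_j\beta_j\Big)H_L\ge\Big(1-\frac\varepsilon2\Big)h(Z)\ge\frac{h(Z)}{1+\varepsilon}.\qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{A Matching Upper Bound and a Larger Tight Case}

Call a projected variable \emph{relevant} if $G_\Sigma$ has a directed path from it to an output variable. For acyclic $\Sigma$, there is no relevant variable exactly when some topological order begins with the output variables, which is the case shown to be tight in~\cite{MR}. In general, the number of relevant variables bounds the gap.

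\begin{theorem}\label{thm:upper}
Let $Q(\vs X)$ be a conjunctive query with variable set $\vs Y$, cardinality constraints $\Pi$ and acyclic FDs $\Sigma$. If $Q$ has $p$ relevant projected variables, then
\[
\pol(\vs X,\Pi,\Sigma)\le\max(1,p)\cdot\ent(\vs X,\Pi,\Sigma).
\]
In particular, the two bounds agree if $p\le1$.
\end{theorem}

As in Ngo's argument for queries without projections~\cite{Ngo}, we expand a polymatroid along a topological order and realize the increments by independent random variables. The increments of projected variables do not contribute to the output. We recover the contribution of the last such variable and show that each of the others costs at most the entropic bound.

\begin{proof}
We may assume that every FD has a single variable as its head. Let $b=\ent(\vs X,\Pi,\Sigma)$. Call an atom \emph{light} if $\log N_i\le b$, and choose $b'>b$ such that $\log N_i\ge b'$ for all other atoms.

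Let $\vs A$ consist of the output variables and the relevant projected variables. If the head of an FD lies in $\vs A$, then so does its body. Let $\vs B$ be the set of variables of $\vs A$ that occur in a light atom. Let $\vs C\subseteq\vs A$ be the closure of $\vs B$ under the FDs with head in $\vs A$.

\smallskip
\emph{Claim 1.} Let $\Omega$ be a random variable of entropy at most $b'$, and assign a function of $\Omega$ to each variable of $\vs C$. Suppose that this assignment satisfies the FDs contained in $\vs C$ and gives each set $\vs X_i\cap\vs C$ entropy at most $\log N_i$. Assign $\Omega$ to the variables of $\vs A\setminus\vs C$ and constants to those outside $\vs A$. Then the resulting entropic function is feasible.

An atom that meets $\vs A\setminus\vs C$ is not light, so its entropy is at most $b'\le\log N_i$. All other atoms are covered by the assumption. An FD holds trivially if its head is outside $\vs A$ or if its body meets $\vs A\setminus\vs C$. Every other FD has its body in $\vs C$ and its head in $\vs A$, and so it is contained in $\vs C$. This proves the claim.

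\smallskip
\emph{Claim 2.} $\vs X\subseteq\vs C$.

Otherwise, apply Claim~1 with constants on $\vs C$ and an $\Omega$ of entropy $b'$. Then $\vs X$ has entropy $b'>b$, contrary to the definition of $b$.

\smallskip
Now let $h$ be a feasible polymatroid. Order $\vs C$ topologically, and let $\vs P_V$ be the set of variables of $\vs C$ that precede $V$. Let $Y$ be the last projected variable in $\vs C$. If there is none, read $\{Y\}$ as the empty set and $w_Y$ as $0$ below. Put
\[
w_V=h(V\mid\vs P_V)\quad(V\in\vs C),\qquad
w'_V=h(V\mid\vs P_V\setminus\{Y\})\quad(V\in\vs C\setminus\{Y\}).
\]
Then $w'_V\ge w_V$, with equality if $V$ precedes $Y$. For $V\in\vs B$ we have $w_V\le h(V)\le b$. Every $V\in\vs C\setminus\vs B$ is the head of an FD with body in $\vs P_V$, so it has $w_V=0$. With $\sigma=\sum_{X\in\vs X}w'_X$, Claim~2 and the chain rule give
\[
h(\vs X)\le h(\vs C\setminus\{Y\})=\sum_{V\in\vs C\setminus\{Y\}}w'_V\le\sigma+(\max(1,p)-1)\,b .
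\]
So the following claim finishes the proof.

\smallskip
\emph{Claim 3.} $\sigma\le b$.

Expanding both sides of $h(\vs C\setminus\{Y\})\le h(\vs C)$ by the chain rule shows that
\begin{equation}\label{eq:telescope}
\sum_{X\in\vs X}(w'_X-w_X)\le w_Y .
\end{equation}
Suppose that $\sigma>b$, and let $\gamma=\min(1,b'/\sigma)$. Take mutually independent random variables $F_X$ and $G_X$ for $X\in\vs X$, of entropies $\gamma w_X$ and $\gamma(w'_X-w_X)$ respectively. Let $\Omega$ be the tuple of all of them. Its entropy is $\gamma\sigma\le b'$. Assign $(F_X,G_X)$ to each $X\in\vs X$, the tuple $(G_X)_{X\in\vs X}$ to $Y$, and constants to the rest of $\vs C$. We check the assumptions of Claim~1.

Let $\vs S=\vs X_i\cap\vs C$. If $Y\notin\vs S$, the entropy of $\vs S$ is at most $\sum_{V\in\vs S}w'_V$. If $Y\in\vs S$, it is at most $\sum_{V\in\vs S}w_V$ by~\eqref{eq:telescope}. In either case it is at most
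\[
\sum_{V\in\vs S}h(V\mid\vs P_V\cap\vs S)=h(\vs S)\le\log N_i .
\]
Next, let $\vs W\to V$ be an FD contained in $\vs C$. Then $\vs W\subseteq\vs P_V$, so $w_V=0$. If $V$ is projected, it has been assigned a constant; for $V=Y$ this follows from~\eqref{eq:telescope}. If $V\in\vs X$ and $Y\notin\vs W$, then also $w'_V=0$, and $V$ is constant. If $V\in\vs X$ and $Y\in\vs W$, then $F_V$ is constant, and $V$ is a function of $Y$. So the FD holds in all cases.

Claim~1 now yields a feasible entropic function whose value on $\vs X$ is $\gamma\sigma=\min(\sigma,b')>b$, a contradiction.
\end{proof}

The tight case ends at $p=1$. The idea of the following example is to hide the five pairs of a cell under a single one-time pad $P$, which lets us make them output variables.

\begin{proposition}\label{prop:two}
There is a query with two projected variables and acyclic FDs that has, for every $N\ge2$, cardinality constraints under which the polymatroid bound is $N^{14}$ and the entropic bound is at most $N^{14-1/27}$.
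\end{proposition}
\begin{proof}
The output variables are $\vs X=\{A,B,C,D,E,T\}$, where each letter is now a single variable. The projected variables are $P$ and $M$. The FDs are
\[
M\to T,\qquad PM\to ABCDE,\qquad PS\to T\ \text{ for each spanning set }S .
\]
They are acyclic, with topological order $P,M,A,B,C,D,E,T$. The atoms and their size limits are as follows.
\[
\begin{array}{l|cccccc}
\text{variables}&M&P&ABCDE&PE&PF\text{ for each flat set }F&\text{all}\\\hline
\text{limit}&N^4&N^{10}&N^{10}&N^{12}&N^{13}&N^{14}
\end{array}
\]
We measure all values in units of $\log N$.

For the polymatroid bound, let $g$ be the polymatroid on $\vs X$ obtained from $r$ by letting each letter stand for the set of the same name in the cell. Let $w$ be the weight function with $w(T)=4$ and weight $2$ on the other letters. For $\vs U\subseteq\vs X$ put
\[
h(\vs U)=w(\vs U),\qquad h(P\vs U)=10+g(\vs U).
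\]
Adding a new letter $V$ to $\vs U$ increases $h$ by $w(V)$, and adding it to $P\vs U$ increases $h$ by $g(V\mid\vs U)\le w(V)$. Adding $P$ to $\vs U$ increases $h$ by $10+g(\vs U)-w(\vs U)$, which is non-increasing in $\vs U$ and equals $0$ for $\vs U=\vs X$. All increments are thus non-negative and non-increasing, so $h$ is a polymatroid. Extend it by letting $M$ stand for $T$. The result respects all size limits. It satisfies the FDs because $h(PM)=h(PS)=14$ is its largest value. Since $h(\vs X)=14$, and the last atom allows no more, the polymatroid bound is $N^{14}$.

Now let $h$ be entropic and feasible, and let $x=h(\vs X)$. The FDs give $x\le h(PM)$, so
\begin{equation}\label{eq:t1}
x\le h(P)+4 .
\end{equation}
Since $M$ determines $T$, we also have $x\le h(PT)+h(M\mid T)\le h(PT)+4-h(T)$. Adding $x\le10+h(T)$ yields
\begin{equation}\label{eq:t2}
2x\le h(PT)+14 .
\end{equation}
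Lemma~\ref{lem:eleven} with $\vs W=P$ gives $11\big(h(PT)-h(P)\big)\le11\cdot13+5\cdot12-16h(P)$, that is,
\[
11h(PT)+5h(P)\le203 .
\]
Five times~\eqref{eq:t1} plus eleven times~\eqref{eq:t2} now shows that $27x\le203+20+154=27\cdot14-1$.
\end{proof}

In the instances of Theorem~\ref{thm:main} and Proposition~\ref{prop:two}, the logarithm of the entropic bound is positive by Theorem~\ref{thm:upper}, so their gaps are defined. Our results thus combine as follows.

\begin{corollary}
Let $\mathrm{gap}(p)$ be the supremum of the gap over all conjunctive queries with at most $p$ projected variables, cardinality constraints and acyclic FDs. Then $\mathrm{gap}(p)=1$ if and only if $p\le1$, and $\mathrm{gap}(p)=\Theta(p)$ as $p\to\infty$.
\end{corollary}

\section{Conclusion}

Under acyclic FDs and cardinality constraints, the polymatroid bound is exact for queries with at most one projected variable. With $p\ge2$ projected variables its exponent is too large by a factor of at most $p$, and a factor $\Omega(p)$ does occur, even for queries of size $O(p)$ with one output variable and atoms of arity at most three.

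The constant in our lower bound is very small and the wiring of the network is probabilistic, so the exact value of $\mathrm{gap}(p)$ and an explicit construction remain to be found. Our queries also rely on the atoms that cover the FDs having much larger size limits than the unary ones. We do not know whether a linear gap is possible under acyclic FDs when all relations have the same size limit.

\end{document}
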